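\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bSig}{{\boldsymbol{\Sigma}}}
\newcommand{\bGam}{{\boldsymbol{\Gamma}}}
\newcommand{\bA}{{\mathbf{A}}}
\newcommand{\bB}{{\mathbf{B}}}
\newcommand{\bC}{{\mathbf{C}}}
\newcommand{\bI}{{\mathbf{I}}}
\newcommand{\bJ}{{\mathbf{J}}}
\newcommand{\bM}{{\mathbf{M}}}
\newcommand{\bW}{{\mathbf{W}}}
\newcommand{\bY}{{\mathbf{Y}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\bn}{{\mathbf{n}}}
\newcommand{\bx}{{\mathbf{x}}}
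\newcommand{\bz}{{\mathbf{z}}}

\title{The worst-case variance of least-squares temporal difference\\ with lambda-return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning is commonly preferred to Monte Carlo regression for its smaller variance. We determine the worst-case variance of least-squares TD, LSTD($\lambda$), and find the opposite order. Suppose that rewards lie in $[-1,1]$ and that $d\ge2$ features represent the value function exactly. For fixed $\lambda<1$ and discount factor $\gamma\to1$, the largest asymptotic mean squared error after $T$ steps is
\[
(1+o(1))\,\frac{3\sqrt6}{16}\,\sqrt{\frac{1-\lambda}{1+\lambda}}\;\frac{d-1}{(1-\gamma)^{7/2}\,T},
\]
whereas the exponent is $3$ for Monte Carlo regression. For Uncorrected LSTD($\lambda$), we prove a bound of this order, up to a logarithm, on the error along the trajectory at every $T$, without assumptions on mixing or conditioning. Conventional LSTD($\lambda$) admits no such bound. No eligibility trace that is linear in a bounded number of recent observations avoids the exponent $7/2$, even if it is tuned to the instance. Weighting the states by factors between $1$ and $4/3$, however, restores the exponent $3$ for every $\lambda$.
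\end{abstract}

\section{Introduction}

Temporal difference learning, TD($\lambda$), estimates the value of a state partly from its own estimates at later states \citep{Sutton88}. The parameter $\lambda$ interpolates between such bootstrapping ($\lambda=0$) and the regression of Monte Carlo (MC) returns ($\lambda=1$). The usual account is that a small $\lambda$ accepts bias in exchange for variance \citep{Kearns}. \citet{Sutton99} listed the efficiency of bootstrapping among the open theoretical questions of reinforcement learning.

Least-squares TD, LSTD($\lambda$), is well suited to this question, because it has no step size \citep{Bradtke,Boyan}. \citet{Osogami} introduced Uncorrected LSTD($\lambda$), which coincides with MC regression at $\lambda=1$ at every step, and compared its bias and variance with those of Boyan's LSTD($\lambda$) on a process with a single state. We ask how large the variance of these methods can be on a general process with general features.

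Let $H=1/(1-\gamma)$. With $d$ features and $T$ steps, the mean squared error of MC regression is at most of order $dH^3/T$. The known bounds for TD that make no assumption on the shape of the features are of order $dH^4/T$ in the worst case. We show that the true order for LSTD($\lambda$) is
\begin{align}
\frac{dH^3}{T}\,\sqrt{\frac{1-\lambda\gamma}{1-\gamma}}.
\label{eq:law}
\end{align}
In the worst case, therefore, bootstrapping increases the variance as well as the bias.

Our contributions are threefold. First, we establish \eqref{eq:law} for the asymptotic variance, uniformly in $\lambda$ and $\gamma$ and with the exact leading constant (Theorem~\ref{thm:main}). Second, we prove finite-sample upper and lower bounds of this order for Uncorrected LSTD($\lambda$) (Theorems~\ref{thm:upper} and \ref{thm:lower}). The upper bound rests on an exponential inequality whose variance proxy involves the very vector that appears in Osogami's recursion. Third, we locate the cause of the exponent $7/2$. It is shared by all short linear eligibility traces (Theorem~\ref{thm:barrier}), and a mild nonlinearity removes it (Theorem~\ref{thm:weighted}).

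\subsection*{Related work}

With tabular features, TD is asymptotically no worse than MC \citep{Cheikhi,Pan}. Our results show that this fails by an unbounded factor with linear features, even when they represent the value function exactly.

The pathwise LSTD of \citet{Lazaric} is Uncorrected LSTD($0$). They bound its error along the trajectory, as we do, and \citet{Tagorti} treat general $\lambda$ under a mixing condition. At $\lambda=0$, both bounds on the squared error scale as $H^4$ and depend on the smallest eigenvalue of a Gram matrix. For averaged TD($0$) with independent transitions, \citet{Kobeissi} remove the eigenvalue and obtain a variance term of order $dH^2\sigma_0^2/T$. Here, $\sigma_0^2$ is the largest conditional second moment of the TD error, which can be of order $H^2$. The variance-sensitive bounds of \citet{DuanWang} and \citet{Duan} can give $H^3$, but they involve a uniform bound on the orthonormalized features.

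\citet{Li} leave a gap of a factor $H$ between their upper and lower bounds and conjecture that linear TD attains the tabular dependence on $H$. Theorem~\ref{thm:main} shows that it does not when the features are measured by their number. Their bounds are stated in terms of the largest leverage of a state, and we make no claim about the conjecture in that parameterization. \citet{Mou} prove that the asymptotic covariance of TD is instance-optimal for the projected fixed point. We find the worst case of that covariance. Theorem~\ref{thm:weighted} can improve on it because all weightings share the same fixed point when the value function is representable.

We use three known ideas: the telescoping of the variances of TD errors \citep{Azar}, the expression of the symmetric part of the TD matrix as a Dirichlet form \citep{Ollivier,Liu}, and the method of mixtures \citep{delaPena,Abbasi}.

\section{Settings}

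Consider a Markov reward process (MRP) with finitely many states. The law of $(r_{t+1},s_{t+1})$, given the history $\cF_t$ up to $(r_t,s_t)$, depends only on $s_t$, and $|r_{t+1}|\le1$. For $\gamma\in(0,1)$, the value function and its TD error are
\[
V(s)=\E\Big[\sum_{m=0}^\infty\gamma^m r_{t+1+m}\,\Big|\,s_t=s\Big],
\qquad
\delta_t=r_{t+1}+\gamma V(s_{t+1})-V(s_t).
\]
Thus $|V|\le H$ and $\E[\delta_t\mid\cF_t]=0$.

Let $\bphi_t=\bphi(s_t)\in\R^d$ be the feature vector. For $\lambda\in[0,1]$, the eligibility trace is $\bz_t=\lambda\gamma\,\bz_{t-1}+\bphi_t$ with $\bz_{-1}=0$. Let $\bb_T=\sum_{t=0}^{T-1}\bz_t\,r_{t+1}$ and
\begin{align}
\bA_T^{\rm Boy}=\sum_{t=0}^{T-1}\bz_t\,(\bphi_t-\gamma\bphi_{t+1})^\top,
\qquad
\bA_T^{\rm Unc}=\sum_{t=0}^{T-1}(\bz_t-\gamma\bz_{t-1})\,\bphi_t^\top
=\bA_T^{\rm Boy}+\gamma\,\bz_{T-1}\bphi_T^\top.
\label{eq:AT}
\end{align}
The form of $\bA_T^{\rm Unc}$ is Theorem~1 of \citet{Osogami}. With a regularization coefficient $\alpha\ge0$, Boyan's and Uncorrected LSTD($\lambda$) solve $(\bA_T+\alpha\bI)\,\bth_T=\bb_T$ with the respective matrix and return $\hat V_T=\bphi^\top\bth_T$. We use the abbreviations
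\[
\beta=\lambda\gamma,\qquad
\kappa=\frac{\gamma-\beta}{1-\beta},\qquad
a=\frac1{1-\kappa}=\frac{1-\beta}{1-\gamma},\qquad
K=\frac1{\sqrt{1-\kappa^2}},\qquad
\Lambda=\sqrt{\frac{a}{(1+\beta)(1+\gamma)}}.
\]
Here, $K$ is the classical bound on the factor by which TD($\lambda$) amplifies the approximation error \citep{Tsitsiklis,Mou}. Since $K^2=a/(1+\kappa)$ and $0\le\kappa\le\gamma$, we have $\sqrt a/2\le\Lambda\le K\le\sqrt a$.

An \emph{instance} is an irreducible MRP together with $d$ linearly independent features such that $V=\bphi^\top\bth^\star$ for some $\bth^\star$. Let $\pi$ be its stationary distribution, and let
\[
\|f\|_\pi^2=\sum_s\pi(s)f(s)^2,\qquad \|f\|_T^2=\frac1T\sum_{t=0}^{T-1}f(s_t)^2.
\]
For asymptotic statements, we take the process to be stationary and extend it to negative times. With the stationary trace $\bar\bz_t=\sum_{k\ge0}\beta^k\bphi_{t-k}$, define
\begin{align}
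\bSig=\E[\bphi_t\bphi_t^\top],\quad
\bA=\E[(\bar\bz_t-\gamma\bar\bz_{t-1})\bphi_t^\top],\quad
\bGam=\E[\delta_t^2\,\bar\bz_t\bar\bz_t^\top],\quad
\cR=\tr(\bSig\bA^{-1}\bGam\bA^{-\top}).
\label{eq:R}
\end{align}
We call $\cR$ the \emph{asymptotic variance}. The following standard lemma justifies the name. We state it for general traces, which we need in Section~\ref{sec:traces}.

\begin{lemma}
\label{lem:clt}
On an instance, let $\bz_t$ be uniformly bounded and $\cF_t$-measurable. Suppose that $\bz_t-\bar\bz_t\to0$ almost surely, where $\bar\bz_t$ is a fixed bounded function of $(s_t,r_t,s_{t-1},r_{t-1},\ldots)$, and that $\bA$ is invertible. Then, with either matrix in \eqref{eq:AT} and any fixed $\alpha$, we have $\bth_T\to\bth^\star$ almost surely, and $T\|\hat V_T-V\|_\pi^2$ converges in distribution to a random variable with mean $\cR$.
\end{lemma}

\section{Worst-case variance of LSTD($\lambda$)}

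Let $\cR^\star$ be the supremum of the asymptotic variance of LSTD($\lambda$) over all instances with $d$ features. Our main result determines $\cR^\star$ up to a term of the order of the variance of MC regression. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{thm:main}
For every $d\ge1$, $\lambda\in[0,1]$, and $\gamma\in(0,1)$,
\[
0\;\le\;\frac{\cR^\star}{H^3}-\frac{3\sqrt3}{8}\,(d-1)\,\Lambda\;\le\;3d+21.
\]
In particular, for fixed $d$ and $\lambda$,
\[
\lim_{\gamma\to1}\,(1-\gamma)^{7/2}\,\cR^\star=\frac{3\sqrt6}{16}\,(d-1)\sqrt{\frac{1-\lambda}{1+\lambda}}.
\]
\end{theorem}

The leading term decreases with $\lambda$. Because $\Lambda$ is within a factor of two of $K$, the quantity that governs the worst-case bias also governs the worst-case variance.

To see where the half-integer comes from, let $\lambda=0$. Take an irrelevant feature that rises to one and falls back over about $\ell$ steps, and suppose that a coin tossed at its peak decides the next $H$ rewards. Each visit adds noise of size $H$ to the equation for this feature. It adds only about $\ell/H+1/\ell$ to the coefficient, because a smooth feature nearly cancels in $\bphi_t-\gamma\bphi_{t+1}$. The error in the weight is felt for $\ell$ steps per visit, so the variance is about $\ell H^2/(\ell/H+1/\ell)^2$. This is of order $H^{7/2}$ at $\ell=\sqrt H$. One feature is needed to represent $V$, which explains the factor $d-1$.

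Under the usual conditions on step sizes, TD($\lambda$) with averaged iterates has the same limiting covariance as LSTD($\lambda$) \citep{Polyak,Konda}, so that Theorem~\ref{thm:main} describes it as well. At $\lambda=0$, the matrices in \eqref{eq:R} are also those for independent stationary transitions.

\section{Uncorrected LSTD($\lambda$) with limited data}

The two LSTD($\lambda$)s are asymptotically equivalent, but only the uncorrected one obeys \eqref{eq:law} at every sample size. The following lemma says that a weighted sum of TD errors is small when the weights vary slowly.

\begin{lemma}
\label{lem:exp}
Consider any MRP with any initial state. If $\zeta_t$ is $\cF_t$-measurable and $\zeta_{-1}=0$, then
\[
\E\exp\Big(\frac1H\sum_{t=0}^{T-1}\zeta_t\,\delta_t-\sum_{t=0}^{T-1}|\zeta_t|\,|\zeta_t-\gamma\zeta_{t-1}|\Big)\le1.
\]
\end{lemma}

Hoeffding's lemma would put a multiple of $\sum_t\zeta_t^2$ in place of the second sum, which leads to $H^4$. For $\zeta_t=\bx^\top\bz_t$, the second sum is controlled on every sample path by $\bx^\top\bA_T^{\rm Unc}\bx$. This gives a bound that requires neither irreducibility nor a representable value function.

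\begin{theorem}
\label{thm:upper}
Consider any MRP, any initial state, and any features with Euclidean norm at most $\phi_{\max}$. Let $T\ge1$, $\alpha>0$, $\eta\in(0,1)$, and
\[
\mathcal L=d\log\Big(1+\frac{2T\phi_{\max}^2}{\alpha d}\Big)+2\log\frac1\eta.
\]
With probability at least $1-\eta$, Uncorrected LSTD($\lambda$) satisfies
\[
\|\hat V_T-V\|_T\le\big(1+\sqrt{\mathcal L}\big)\sqrt{\frac{2KH^3}{T}}
+K\inf_{\bth}\Big\{3\,\|\bphi^\top\bth-V\|_T+\sqrt{\frac{2\alpha}{T}}\,\|\bth\|\Big\}.
\]
\end{theorem}

On an instance with $\alpha\|\bth^\star\|^2\le H^2$, the squared error is thus of the order \eqref{eq:law}, up to a logarithm. The next theorem shows that this order is attained as soon as it falls below the trivial bound $H^2$.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $d\ge2$, $\lambda$, $\gamma$, and $\alpha>0$, there exist an instance, an initial state, and a positive integer $N\le13dH$ such that, for every positive multiple $T$ of $N$, both LSTD($\lambda$)s satisfy
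\[
\min\big\{\|\hat V_T-V\|_T^2,\ \|\hat V_T-V\|_\pi^2\big\}\ge c\,\min\Big\{H^2,\ \frac{KH^3d}{T}\Big\}
\]
with probability at least $1/12$.
\end{theorem}

The rank-one difference in \eqref{eq:AT} is essential for Theorem~\ref{thm:upper}.

\begin{proposition}
\label{prop:boyan}
For every $\lambda$, $\gamma$, $T\ge1$, and $\alpha>0$, there are instances with $d=1$, $\bth^\star=0$, and $\phi_{\max}\le2\sqrt\alpha/\gamma$ on which, from a suitable initial state, the error $\|\hat V_T-V\|_T$ of Boyan's LSTD($\lambda$) exceeds any given number with probability one.
\end{proposition}

\section{Other eligibility traces}
\label{sec:traces}

\subsection{Linear traces}

One may hope to avoid the exponent $7/2$ by changing the shape of the trace. A \emph{linear trace of length $L$} is
\[
\bar\bz_t=\sum_{k=0}^{L-1}\big(\bW_k\,\bphi_{t-k}+\mathbf w_k\,r_{t-k}\big),
\]
where $\bW_k\in\R^{d\times d}$ and $\mathbf w_k\in\R^d$ are arbitrary, provided that $\bA$ is invertible. This covers every average of $n$-step returns with $n\le L$, every preconditioning, and the optimal linear combination of the last $L$ observations as instrumental variables. In the next theorem, the trace may be chosen with full knowledge of the instance.

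\begin{theorem}
\label{thm:barrier}
For $d\ge2$ and every integer $1\le L\le H/8$,
\[
\frac{d-1}{60}\,\frac{H^{7/2}}{\sqrt L}\;\le\;\sup_{\text{instances}}\ \inf_{\substack{\text{linear traces}\\ \text{of length }L}}\cR\;\le\;2d\,\frac{H^{7/2}}{\sqrt L}.
\]
The upper bound holds for the $L$-step return, that is, for $\bW_k=\gamma^k\bI$ and $\mathbf w_k=0$.
\end{theorem}

A linear trace must therefore span a constant fraction of the horizon to match the worst-case order of MC regression.

\subsection{Weighted LSTD($\lambda$)}

Let $\omega(v)=4/(4-v^2)$, which maps $[-1,1]$ to $[1,4/3]$. Run Uncorrected LSTD($\lambda$) with $\alpha>0$, and let $\hat v_t$ be $\hat V_t(s_t)/H$ clipped to $[-1,1]$. \emph{Weighted LSTD($\lambda$)} solves a second system of the same form, with the trace
\[
\bz_t=\lambda\gamma\,\bz_{t-1}+\omega(\hat v_t)\,\bphi_t.
\]
It thus needs two rank-one updates per step. The weight is the one that log-loss assigns to a Bernoulli mean $(2+v)/4$. Log-loss has been used for small-cost bounds under Bellman completeness \citep{Ayoub}, and inverse-variance weights have been used for linear transition models \citep{Min}. We make neither assumption, and we do not estimate the variance of the TD error.

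\begin{theorem}
\label{thm:weighted}
On every instance and for every $\lambda\in[0,1]$, Lemma~\ref{lem:clt} applies to Weighted LSTD($\lambda$), and its asymptotic variance is at most $16\,dH^3$.
\end{theorem}

In regression with homoscedastic noise, weights in $[1,4/3]$ change the variance by at most a constant factor. Here, they reduce the worst case by a factor of order $\sqrt H$ for each fixed $\lambda<1$. The reason is that $\omega$ is convex. The weight tends to rise wherever the value is about to fluctuate, and this prevents the cancellation in the coefficient matrix at the steps where the noise is large.

\section{Conclusion}

The worst-case variance of LSTD($\lambda$) exceeds that of MC regression by a factor of order $\sqrt{(1-\lambda\gamma)/(1-\gamma)}$. Uncorrected LSTD($\lambda$) obeys this law at every sample size, short linear traces cannot avoid the exponent $7/2$, and a bounded reweighting removes it. These are worst-case statements, and bootstrapping can still reduce the variance on particular instances. Our finite-sample upper bound concerns the error along the trajectory, and our guarantee for Weighted LSTD($\lambda$) is asymptotic. How the weighting performs on practical problems remains to be studied.

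\appendix

\section{Proofs}
\label{sec:proofs}

We first collect some inequalities and a family of instances. We then prove the results in the order in which they were stated.

\subsection{Preliminaries}
\label{sec:prelim}

Let $v_t=V(s_t)/H$ and $\eps_t=\delta_t/H$. The normalized $m$-step return is
\begin{align}
w_t^{(m)}=(1-\gamma)\sum_{k=0}^{m-1}\gamma^k r_{t+1+k}+\gamma^m v_{t+m}=v_t+\sum_{k=0}^{m-1}\gamma^k\eps_{t+k}.
\label{eq:w}
\end{align}
It has conditional mean $v_t$ given $\cF_t$, and it equals $(1-\gamma^m)\,\bar r+\gamma^m v_{t+m}$ for some $\bar r\in[-1,1]$. We write $\bz_t$ for $\bar\bz_t$ in stationary expectations. For $\bx\in\R^d$, let
\[
u_t=\bx^\top\bphi_t,\qquad\zeta_t=\bx^\top\bz_t,\qquad D_t=\zeta_t-\gamma\zeta_{t-1}.
\]
With $\bM=(\bA+\bA^\top)/2$, we have $\bx^\top\bSig\bx=\E[u_t^2]$, $\bx^\top\bM\bx=\E[u_tD_t]$, and $\bx^\top\bGam\bx=H^2\,\E[\zeta_t^2\eps_t^2]$.

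\paragraph{Variance of the TD error.}
Let $q_t=1-v_t^2\in[0,1]$. Convexity gives $(w_t^{(1)})^2\le1-\gamma+\gamma v_{t+1}^2$, so that
\begin{align}
\E[\eps_t^2\mid\cF_t]\le q_t-\gamma\,\E[q_{t+1}\mid\cF_t].
\label{eq:q}
\end{align}
By stationarity, any trace then satisfies
\begin{align}
\E[\zeta_t^2\eps_t^2]\le\E[q_t(\zeta_t^2-\gamma\zeta_{t-1}^2)]\le\E[(\zeta_t^2-\gamma\zeta_{t-1}^2)_+]\le2\,\E|\zeta_tD_t|.
\label{eq:tv}
\end{align}
The last step uses $\zeta_t^2-\gamma\zeta_{t-1}^2\le\zeta_t^2-\gamma^2\zeta_{t-1}^2=2\zeta_tD_t-D_t^2$.

\paragraph{Forward view.}
Let $\lambda<1$ and $p_m=(1-\lambda)\lambda^{m-1}$. Suppose that $\zeta_t=\sum_{k\ge0}\beta^kh_{t-k}$, where $h_t$ is a function of $s_t$. Then
\begin{align}
\E[u_tD_t]&=\sum_{m\ge1}p_m\,\E[h_t(u_t-\gamma^mu_{t+m})],
\label{eq:fwdA}\\
(1-\lambda)\,\E[\zeta_t^2\eps_t^2]&\le\sum_{k\ge0}\lambda^k\gamma^{2k}\,\E[h_t^2\eps_{t+k}^2]=\sum_{m\ge1}p_m\,\E[h_t^2(w_t^{(m)}-v_t)^2].
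\label{eq:fwdG}
\end{align}
Here, \eqref{eq:fwdA} follows from $D_t=h_t-\sum_{m\ge1}p_m\gamma^mh_{t-m}$ and stationarity. The inequality in \eqref{eq:fwdG} is Cauchy--Schwarz with weights $\lambda^k$. The equality follows from \eqref{eq:w}, the orthogonality of martingale differences, and $\sum_{m>k}p_m=\lambda^k$.

\paragraph{Two facts from linear algebra.}
Let $u$ and $D$ be vectors in an inner product space with $\|u-D\|\le\nu\|u\|$, where $\nu<1$. Then
\begin{align}
\langle u,D\rangle\ge\max\Big\{(1-\nu)\|u\|^2,\ \tfrac12\|D\|^2,\ \sqrt{1-\nu^2}\,\|u\|\,\|D\|\Big\}.
\label{eq:angle}
\end{align}
The first bound is Cauchy--Schwarz, and the others follow from $2\langle u,D\rangle\ge(1-\nu^2)\|u\|^2+\|D\|^2$.

If $\bM\succ0$, then $\bA$ is invertible. Multiplying $\bphi$ and $\bz$ by $\bM^{-1/2}$ preserves $\cR$ and makes $\bM=\bI$, in which case $\|\bA^{-1}\|\le1$. Hence
\begin{align}
\bSig\preceq c_1\bM\ \text{ and }\ \bGam\preceq c_2\bM\quad\Longrightarrow\quad\cR\le c_1c_2\,d.
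\label{eq:product}
\end{align}

\paragraph{Cycle instances.}
Let $d\ge2$ and $n\ge2$. A state is a triple $(i,j,\xi)$ consisting of a block $i\in\{1,\ldots,d-1\}$, a position $j\in\{-n,\ldots,n\}$, and a sign $\xi$, where $\xi=0$ for $j\le0$ and $\xi=\pm1$ for $j\ge1$. The position increases by one at each step. On leaving position $0$, the sign is drawn by a fair coin and is kept to the end of the block. From $(i,n,\xi)$, the process moves to $(i+1,-n,0)$, cyclically in $i$. The reward $r_{t+1}$ is the sign of $s_{t+1}$.

One cycle takes $N=(d-1)(2n+1)$ steps. We have $V(i,j,\xi)=\xi\,(1-\gamma^{n-j})H$. The TD error vanishes except at position $0$, where it is the new sign times $H_n=(1-\gamma^n)H$.

Given a nonzero sequence $(f_j)$ supported on $\{-n,\ldots,n\}$, let feature $i<d$ equal $f_j$ in block $i$ and zero elsewhere. Let feature $d$ be $V$. Reversing all signs preserves the law of the process, fixes the first $d-1$ features, and negates the rewards and feature $d$. Thus the first $d-1$ features are orthogonal, at all lags, to the rewards and to feature $d$. In particular, $\bSig$ is diagonal and nonsingular, and we have an instance.

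The periodicity of this chain is immaterial for Theorems~\ref{thm:main} and \ref{thm:barrier}. A self-loop at $(1,-n,0)$ makes it aperiodic and only replaces $N$ by the mean length of a cycle in their proofs.

\subsection{Proof of Lemma~\ref{lem:clt}}

By the ergodic theorem, $\bA_T/T\to\bA$ and $\frac1T\sum_{t<T}\bz_t\bz_t^\top\,\E[\delta_t^2\mid\cF_t]\to\bGam$ almost surely. By \eqref{eq:AT},
\[
(\bA_T+\alpha\bI)(\bth_T-\bth^\star)=\sum_{t=0}^{T-1}\bz_t\delta_t+O(1).
\]
The summands are bounded martingale differences. The strong law gives $\bth_T\to\bth^\star$. The martingale central limit theorem shows that $\sqrt T(\bth_T-\bth^\star)$ converges to a centered Gaussian with covariance $\bA^{-1}\bGam\bA^{-\top}$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\zeta_t^\pm=(\zeta_t\pm\zeta_{t-1})/2$, $P=\E[(\zeta_t^+)^2]$, and $Q=\E[(\zeta_t^-)^2]$. We have
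\[
u_t=(1-\beta)\zeta_t^++(1+\beta)\zeta_t^-,\qquad D_t=(1-\gamma)\zeta_t^++(1+\gamma)\zeta_t^-.
\]
The variable $4\zeta_t^+\zeta_t^-=\zeta_t^2-\zeta_{t-1}^2$ has mean zero. Therefore, $\E[\zeta_t^2]=P+Q$ and
\begin{align}
\bx^\top\bSig\bx=(1-\beta)^2P+(1+\beta)^2Q,\qquad
\bx^\top\bM\bx=(1-\beta)(1-\gamma)P+(1+\beta)(1+\gamma)Q.
\label{eq:PQ}
\end{align}

\paragraph{A bound in every direction.}
Let $\bC$ be the symmetric matrix with $\bx^\top\bC\bx=(1-\beta)(1-\gamma)P$. By \eqref{eq:PQ} and $\beta\le\gamma$,
\begin{align}
0\preceq\bC\preceq\bM,\qquad\bSig\preceq\bM+(a-1)\,\bC\preceq a\,\bM.
\label{eq:SigC}
\end{align}
In particular, $\bM\succ0$. The positive part of a centered variable has half of its mean absolute value, so that \eqref{eq:tv} gives
\begin{align*}
\E[\zeta_t^2\eps_t^2]
&\le(1-\gamma)(P+Q)+2\sqrt{PQ}\\
&\le\frac1{1-\beta}\Big(\bx^\top\bM\bx+2\Lambda\sqrt{\bx^\top\bC\bx\cdot\bx^\top(\bM-\bC)\bx}\Big).
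\end{align*}
Using $2\sqrt{yy'}\le(y+3y')/\sqrt3$ and $H^2/(1-\beta)=H^3/a$, we obtain
\begin{align}
\bGam\preceq\bar\bGam:=\frac{H^3}{a}\Big(\bM+\frac{\Lambda}{\sqrt3}\,(3\bM-2\bC)\Big).
\label{eq:Gbar}
\end{align}

Now choose the basis in which $\bM=\bI$. Let $\bB=\bA^{-1}$, $\bJ=\bC^{1/2}\bB\bC^{1/2}$, and $\bY=\bB(3\bI-2\bC)\bB^\top\preceq3\bI$. From $\bA+\bA^\top=2\bI$, we have $2\bB\bB^\top=\bB+\bB^\top$. Hence
\begin{align}
\bC^{1/2}\bY\bC^{1/2}
=\tfrac32(\bJ+\bJ^\top)-2\bJ\bJ^\top
=\tfrac98\bI-2\big(\bJ-\tfrac34\bI\big)\big(\bJ-\tfrac34\bI\big)^\top\preceq\tfrac98\bI.
\label{eq:square}
\end{align}
The largest eigenvalue of a product of two positive semidefinite matrices is monotone and subadditive in each factor. By \eqref{eq:SigC}--\eqref{eq:square}, the largest eigenvalue of $\bSig\,\bB\bar\bGam\bB^\top$ is thus at most
\[
\frac{H^3}{a}\Big(a+\frac{\Lambda}{\sqrt3}\Big(3+\frac98(a-1)\Big)\Big)\le H^3\Big(\frac{3\sqrt3}{8}\Lambda+3\Big)=:\rho,
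\]
where we have used $\Lambda\le a$. Consequently,
\begin{align}
\cR\le\rho\,\tr(\bar\bGam^{-1}\bGam)\le\rho\,(d-1)+\rho\,\mu,
\label{eq:mu}
\end{align}
where $\mu\in[0,1]$ is the smallest eigenvalue of $\bar\bGam^{-1}\bGam$.

\paragraph{The direction of the value function.}
We show that $\rho\mu\le24H^3$. If $\lambda>\gamma$, then $a\le2$ and $\rho\le4H^3$, which suffices. Let $\lambda\le\gamma$, so that $1-\beta\le2(1-\lambda)$. We claim that some $\bx\ne0$ satisfies
\begin{align}
\E[\zeta_t^2\eps_t^2]\le\frac{8}{1-\beta}\,\bx^\top\bM\bx.
\label{eq:good}
\end{align}
If $V=0$, then $|\eps_t|\le1-\gamma$, and every $\bx$ does so by \eqref{eq:PQ}. Otherwise, take $\bx=\bth^\star/H$, for which $u_t=v_t$. By \eqref{eq:w}, $|v_t|\le1$, and $(1-\gamma^m)^2\le1-\gamma^{2m}$,
\begin{align*}
\E[v_t^2(w_t^{(m)}-v_t)^2]
&\le2(1-\gamma^{2m})\,\E[v_t^2]+2\,\E[(v_t-\gamma^mv_{t+m})^2]\\
&=4\,\E[v_t(v_t-\gamma^mv_{t+m})].
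\end{align*}
Then \eqref{eq:fwdA} and \eqref{eq:fwdG} with $h_t=v_t$ give $(1-\lambda)\,\E[\zeta_t^2\eps_t^2]\le4\,\bx^\top\bM\bx$, which implies \eqref{eq:good}.

Since $3\bM-2\bC\succeq\bM$, it follows from \eqref{eq:Gbar} and \eqref{eq:good} that $\mu\le8/(1+\Lambda/\sqrt3)$. Also, $\rho\le3H^3(1+\Lambda/\sqrt3)$. Thus $\rho\mu\le24H^3$, and \eqref{eq:mu} gives the upper bound of the theorem.

\paragraph{The lower bound.}
We may assume $d\ge2$. Let $(\chi_j)$ satisfy $\chi_0=1$ and $\chi_j=0$ for $|j|\ge n$. Take the cycle instance with $f_j=\chi_j-\beta\chi_{j-1}$. For $i<d$, coordinate $i$ of the trace is then $\chi_j$ in block $i$ and zero elsewhere. Together with the symmetry of signs, this shows that $\bA$ is diagonal.

Let $P_\chi=\frac14\sum_j(\chi_j+\chi_{j-1})^2$ and $Q_\chi=\frac14\sum_j(\chi_j-\chi_{j-1})^2$. For $i<d$, \eqref{eq:PQ} gives
\begin{align}
N\bA_{ii}=A_\chi:=(1-\beta)(1-\gamma)P_\chi+(1+\beta)(1+\gamma)Q_\chi
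\label{eq:Achi}
\end{align}
and $N\bSig_{ii}\ge(1-\beta)^2P_\chi$. Moreover, $N\bGam_{ii}=H_n^2$. Hence
\[
\cR\ge(d-1)\,H_n^2\,(1-\beta)^2P_\chi/A_\chi^2.
\]
Choose
\[
\tau=\sqrt{\frac{(1-\beta)(1-\gamma)}{3(1+\beta)(1+\gamma)}}=\frac{\Lambda}{\sqrt3H},
\qquad
\chi_j=\Big(\frac{1-\tau}{1+\tau}\Big)^{|j|}\quad\text{for }|j|<n.
\]
As $n\to\infty$, we have $H_n\to H$, $P_\chi\to1/(2\tau)$, $Q_\chi\to\tau/2$, and $A_\chi\to2(1-\beta)(1-\gamma)/(3\tau)$. Therefore,
\[
\cR^\star\ge\frac98\,(d-1)\,H^4\tau=\frac{3\sqrt3}{8}\,(d-1)\,H^3\Lambda.
\]
The limit in the theorem follows from $(1-\gamma)\Lambda^2\to(1-\lambda)/(2(1+\lambda))$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

For $v\in[-1,1]$, let
\[
\psi(v,\zeta)=\log(\cosh\zeta+v\sinh\zeta)-v\zeta.
\]
This is the cumulant generating function of $Y-v$, where $Y\in\{-1,1\}$ has mean $v$. Thus $\psi$ is nonnegative, is convex in $\zeta$, and vanishes at $\zeta=0$. Its second derivative in $\zeta$ is the variance of a sign and is at most one, so that $|\partial_\zeta\psi|\le|\zeta|$. The formula also shows that $\psi$ is concave in $v$.

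Write $w_t=w_t^{(1)}$. The variable
\[
\exp\big(\zeta_t\eps_t+\psi(w_t,\zeta_t)-\psi(v_t,\zeta_t)\big)=\frac{\cosh\zeta_t+w_t\sinh\zeta_t}{\cosh\zeta_t+v_t\sinh\zeta_t}
\]
has conditional mean one given $\cF_t$. The product of these variables over $t<T$ therefore has mean one.

Concavity in $v$ and nonnegativity give $\psi(w_t,\zeta_t)\ge\gamma\,\psi(v_{t+1},\zeta_t)$. By convexity in $\zeta$, this is at least $\psi(v_{t+1},\gamma\zeta_t)$. Shifting the index and dropping the final term, we obtain
\[
\sum_{t=0}^{T-1}\big(\psi(v_t,\zeta_t)-\psi(w_t,\zeta_t)\big)
\le\sum_{t=0}^{T-1}\big(\psi(v_t,\zeta_t)-\psi(v_t,\gamma\zeta_{t-1})\big)
\le\sum_{t=0}^{T-1}|\zeta_t|\,|\zeta_t-\gamma\zeta_{t-1}|.
\]
Here, the last step uses the tangent line at $\zeta_t$. Substituting this bound into the product proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof, $u$, $\zeta$, and $D$ are vectors in $\R^T$, indexed by $0\le t<T$, with the Euclidean norm. Let $\bM_T$ be the symmetric part of $\bA_T^{\rm Unc}$. By \eqref{eq:AT}, $\bx^\top\bM_T\bx=\langle u,D\rangle$.

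We have $\|\zeta\|\le\|u\|/(1-\beta)=H\|u\|/a$. Since $u_t-D_t=(\gamma-\beta)\zeta_{t-1}$, it follows that $\|u-D\|\le\kappa\|u\|$. Let $c=2HK/a$. By \eqref{eq:angle}, on every sample path and for every $\bx$,
\begin{align}
\|u\|^2\le a\,\bx^\top\bM_T\bx,\qquad
\|D\|^2\le2\,\bx^\top\bM_T\bx,\qquad
\zeta_{T-1}^2\le2\sum_{t=0}^{T-1}|\zeta_tD_t|\le c\,\bx^\top\bM_T\bx.
\label{eq:path}
\end{align}
For the bound on $\zeta_{T-1}$, we have used $\zeta_{T-1}^2\le\sum_{t<T}(\zeta_t^2-\gamma^2\zeta_{t-1}^2)$. In particular, $\bM_T\succeq0$, so that $\bth_T$ is well defined. Also, $\langle u,D\rangle\le2\|u\|^2$ gives $\tr\bM_T\le2T\phi_{\max}^2$.

Let $\bn=\sum_{t<T}\bz_t\eps_t$. By Lemma~\ref{lem:exp} and \eqref{eq:path}, each fixed $\bx$ satisfies $\E\exp(\bx^\top\bn-\frac c2\bx^\top\bM_T\bx)\le1$. Integrating over a centered Gaussian $\bx$ with covariance $(c\alpha)^{-1}\bI$ yields
\[
\E\Big[\det(\bI+\bM_T/\alpha)^{-1/2}\exp\Big(\frac1{2c}\,\bn^\top(\bM_T+\alpha\bI)^{-1}\bn\Big)\Big]\le1.
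\]
The determinant is at most $(1+\tr\bM_T/(\alpha d))^d$. By Markov's inequality, with probability at least $1-\eta$,
\begin{align}
\bn^\top(\bM_T+\alpha\bI)^{-1}\bn\le c\,\mathcal L.
\label{eq:self}
\end{align}

On this event, take any $\bth$, and let $\bx=\bth_T-\bth$ and $e_t=V(s_t)-\bphi_t^\top\bth$. We substitute $r_{t+1}=V(s_t)-\gamma V(s_{t+1})+\delta_t$ into $\bb_T$ and sum by parts to obtain
\[
(\bA_T^{\rm Unc}+\alpha\bI)\,\bx=\sum_{t=0}^{T-1}(\bz_t-\gamma\bz_{t-1})\,e_t-\alpha\bth+H\bn-\gamma\,\bz_{T-1}V(s_T).
\]
Let $W^2=\bx^\top(\bM_T+\alpha\bI)\bx$. Taking the inner product with $\bx$ and using \eqref{eq:path} and \eqref{eq:self}, we have
\[
W\le\sqrt2\,\|e\|+\sqrt\alpha\,\|\bth\|+H\sqrt c\,\big(\sqrt{\mathcal L}+1\big).
\]
Finally, $\sqrt T\,\|\hat V_T-V\|_T=\|u-e\|\le\sqrt a\,W+\|e\|$. The theorem follows from $a\le2K^2$, $K\ge1$, and $acH^2=2KH^3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

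Multiplying all features by a constant is equivalent to dividing $\alpha$ by its square. We may thus assume $\alpha\le1/H$. Take the cycle instance with $f_j=\chi_j-\beta\chi_{j-1}$, where
\[
n=3\lceil H\rceil,\qquad\ell=\Big\lceil\sqrt{H/(1-\beta)}\Big\rceil\le\lceil H\rceil,\qquad\chi_j=(1-|j|/\ell)_+.
\]
Then $N\le13dH$. Start from $(1,-n,0)$, and let $T=kN$. Since $\bphi_T=0$, the two LSTD($\lambda$)s coincide. Write $\bth_T=(\theta_1,\ldots,\theta_d)$. Each pair $(i,j)$ has total weight $1/N=k/T$ in both norms.

Suppose first that $|\theta_d-1|>1/4$. At the positions $\lceil H\rceil<j\le2\lceil H\rceil$, the first $d-1$ features vanish and $|V|\ge H/2$. These positions have total weight at least $1/7$. The squared error is then at least $H^2/448$ in both norms.

Suppose next that $|\theta_d-1|\le1/4$. Let $X_i$ be the sum of the $k$ signs drawn in block $i$, and let $Z=\sum_{j\ge0}\chi_j=(\ell+1)/2$. For $i<d$, coordinate $i$ of $\bb_T$ is $X_iZ$, and that of $\sum_t\bz_t\delta_t$ is $X_iH_n$. Row $i$ of the linear system thus reads
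\begin{align}
(kA_\chi+\alpha)\,\theta_i=X_i\big(H_n+(\theta_d-1)(H_n-Z)\big).
\label{eq:row}
\end{align}
Since $H/2\le H_n\le H$ and $0\le Z\le3H/2$, the factor multiplying $X_i$ is at least $H/4$. We have $P_\chi\le\ell$, $Q_\chi=1/(2\ell)$, and $(1-\beta)(1-\gamma)\ell^2\le4$. Hence \eqref{eq:Achi} gives $A_\chi\le6/\ell$. As $\alpha\le2/\ell$, \eqref{eq:row} implies $|\theta_i|\ge|X_i|H\ell/(32k)$.

At the positions $j\le0$, we have $V=0$ and $f_j\ge(1-\beta)\chi_j$, and $\sum_{j\le0}\chi_j^2\ge\ell/3$. Let $Y=\sum_{i<d}X_i^2/k$. In both norms, the squared error is at least
\[
\frac kT\,\frac{(1-\beta)^2\ell}{3}\sum_{i<d}\theta_i^2
\ge\frac{(1-\beta)^2\ell^3H^2}{3072\,T}\,Y
\ge\frac{KH^3}{3072\,T}\,Y,
\]
because $(1-\beta)^2\ell^3\ge H\sqrt a\ge HK$.

We have $\E[Y]=d-1$ and $\E[Y^2]\le3(d-1)^2$. By the Paley--Zygmund inequality, $Y\ge(d-1)/2\ge d/4$ with probability at least $1/12$. On this event, the claimed bound holds in both cases. \qed

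\subsection{Proof of Proposition~\ref{prop:boyan}}

Let the state move deterministically around the cycle $0,1,\ldots,T$, starting from $0$. Let the rewards be independent fair signs, so that $V=0$. For $\epsilon\in(0,1)$, set $\phi(T-1)=\sqrt\alpha$, $\phi(T)=(2-\epsilon)\sqrt\alpha/\gamma$, and $\phi=0$ elsewhere. Then $A_T^{\rm Boy}+\alpha=\epsilon\alpha$ and $b_T=\sqrt\alpha\,r_T$. Hence $\|\hat V_T-V\|_T=1/(\epsilon\sqrt T)$, which is unbounded as $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

\paragraph{The upper bound.}
For the $L$-step return, $D_t=u_t-\nu u_{t-L}$ with $\nu=\gamma^L$, and $\|\zeta_t\|\le H(1-\nu)\|u_t\|$ in mean square. By \eqref{eq:tv} and \eqref{eq:angle},
\[
\bSig\preceq\frac{1}{1-\nu}\,\bM,\qquad\bGam\preceq\frac{2H^3(1-\nu)}{\sqrt{1-\nu^2}}\,\bM.
\]
Since $1-\nu^2\ge1-e^{-2L/H}\ge L/H$, the bound follows from \eqref{eq:product}.

\paragraph{Reduction of the lower bound.}
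For a finitely supported sequence $f$, let $c_k=\sum_jf_jf_{j+k}$. Let $\ell=\lceil\sqrt{HL}\rceil$, so that $2L\le\ell\le\frac32\sqrt{HL}$. We construct below a sequence $f$ and a number $g$ such that
\begin{align}
f_{-k}=1\ \text{ and }\ c_k-\gamma c_{k+1}=g\quad(0\le k<L),\qquad 0<g\le\frac{5\ell}{H},\qquad c_0\ge\frac{2\ell}{3}.
\label{eq:design}
\end{align}
Take the cycle instance with this $f$, where $n$ is so large that $f$ is supported on $|j|\le n-L$.

Consider any linear trace of length $L$. Replacing $\bz_t$ by $\bA^{-1}\bz_t$ preserves both its form and $\cR$, so we may assume $\bA=\bI$. By stationarity, $\bA=\E[\bz_t(\bphi_t-\gamma\bphi_{t+1})^\top]$. Let $i<d$. By the separation of the supports and the symmetry of signs, only feature $i$ in the trace contributes to $\bA_{ii}$. Thus
\[
1=\bA_{ii}=\frac1N\sum_{k<L}(\bW_k)_{ii}\,(c_k-\gamma c_{k+1})=\frac gN\sum_{k<L}(\bW_k)_{ii}.
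\]
When $s_t=(i,0,0)$, each of the last $L$ feature vectors is the $i$th unit vector, and the last $L$ rewards are zero. Coordinate $i$ of $\bz_t$ is then $N/g$, whatever the trace. Hence $\bGam_{ii}\ge NH_n^2/g^2$. Since $\bSig$ is diagonal with $\bSig_{ii}=c_0/N$,
\[
\cR=\tr(\bSig\bGam)\ge(d-1)\,\frac{H_n^2c_0}{g^2}\ge(d-1)\,\frac{4H_n^2H^2}{225\sqrt{HL}}.
\]
For large $n$, this is at least the claimed bound.

\paragraph{Construction of the sequence.}
Start with the trapezoid that equals one on $-L\le j\le0$ and decreases linearly to zero over $\ell$ steps on each side. Let $\bar c_k$ be its autocorrelation, and let $e_k=\bar c_k-\bar c_{k+1}$. Its increments are $\ell$ copies of $1/\ell$, then $L$ zeros, and then $\ell$ copies of $-1/\ell$. The autocorrelation of the increments is $2\bar c_k-\bar c_{k-1}-\bar c_{k+1}$, so that
\[
e_0=\frac1\ell,\qquad e_k-e_{k-1}=\frac{2(\ell-k)}{\ell^2}\in\Big[\frac1\ell,\frac2\ell\Big]\quad(1\le k\le L).
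\]
In particular, $0<e_k\le(2k+1)/\ell$. Using $L\le H/8$ and $\gamma\ge7/8$, we have
\[
\Delta_k:=\gamma e_{k+1}-e_k=\gamma(e_{k+1}-e_k)-(1-\gamma)e_k\in\Big[\frac5{8\ell},\frac2\ell\Big]\quad(0\le k<L).
\]
Define $y_L=0$ and $y_k=\Delta_k+\gamma y_{k+1}$ for $0\le k<L$. Then $0\le y_k\le2L/\ell$ and
\[
y_k-y_{k+1}=\Delta_k-(1-\gamma)\,y_{k+1}\ge\frac5{8\ell}-\frac1{4\ell}>0.
\]

As in P\'olya's criterion for positive definiteness, we now superpose triangular autocorrelations. For each $m=1,\ldots,L$, append to the trapezoid a constant run of length $m$ and height $\sqrt{y_{m-1}-y_m}$. Separate all pieces by more than $L+1$ zeros, and call the result $f$. A run of length $m$ and unit height has autocorrelation $(m-k)_+$. Thus $c_k-c_{k+1}=e_k+y_k$ for $0\le k\le L$, and $c_L=\bar c_L$.

Let $g_k=c_k-\gamma c_{k+1}$. For $k<L$, we have $g_{k+1}-g_k=\Delta_k+\gamma y_{k+1}-y_k=0$. The common value is
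\[
g=g_L=(1-\gamma)\,\bar c_L+\gamma e_L\le\frac{L+\ell}{H}+\frac{3L}{\ell}\le\frac{5\ell}{H},
\]
and it is positive. Finally, $c_0\ge\bar c_0\ge2\ell/3$. This establishes \eqref{eq:design} and hence the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:weighted}}

Lemma~\ref{lem:clt} and \eqref{eq:SigC} show that Uncorrected LSTD($\lambda$) is consistent, so that $\hat v_t-v_t\to0$ almost surely. The weighted trace therefore approaches $\bar\bz_t=\sum_{k\ge0}\beta^k\omega(v_{t-k})\bphi_{t-k}$. By Lemma~\ref{lem:clt} and \eqref{eq:product}, it suffices to show that this trace satisfies
\begin{align}
\bSig\preceq2a\,\bM,\qquad\bGam\preceq\frac{8H^3}{a}\,\bM.
\label{eq:goal}
\end{align}
All of these quantities are continuous in $\lambda\in[0,1]$, so we may assume $\lambda<1$. Let $h_t=\omega(v_t)u_t$.

The function
\[
F(v,u)=\omega(v)\,u^2=\frac{u^2}{2+v}+\frac{u^2}{2-v}
\]
is jointly convex on $[-1,1]\times\R$. Expanding the squares verifies the identity
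\begin{align}
F(w,u')=2\,\omega(v)\,u\,u'-\sum_\pm\frac{(2\pm w)\,u^2}{(2\pm v)^2}+\sum_\pm\frac1{2\pm w}\Big(u'-\frac{2\pm w}{2\pm v}\,u\Big)^2.
\label{eq:F}
\end{align}
The two expressions that are squared in the last sum differ by $\omega(v)(w-v)u$. By Cauchy--Schwarz, that sum is at least $\frac14\omega(v)^2u^2(w-v)^2$.

Apply \eqref{eq:F} with $(v,u)=(v_t,u_t)$ and $(w,u')=(w_t^{(m)},\gamma^mu_{t+m})$. The first sum has conditional mean $h_tu_t$ given $\cF_t$. Moreover, $(w,u')=(1-\gamma^m)(\bar r,0)+\gamma^m(v_{t+m},u_{t+m})$. Convexity and stationarity thus give $\E[F(w,u')]\le\gamma^m\,\E[h_tu_t]$. Rearranging, we have
\[
2\,\E[h_t(u_t-\gamma^mu_{t+m})]\ge(1-\gamma^m)\,\E[h_tu_t]+\frac14\,\E[h_t^2(w_t^{(m)}-v_t)^2].
\]
We average this with the weights $p_m$, for which $\sum_mp_m(1-\gamma^m)=1/a$. By \eqref{eq:fwdA} and \eqref{eq:fwdG},
\begin{align}
2\,\bx^\top\bM\bx\ge\frac1a\,\E[h_tu_t]+\frac{1-\lambda}{4}\,\E[\zeta_t^2\eps_t^2].
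\label{eq:coercive}
\end{align}
Since $h_tu_t\ge u_t^2$, the first part of \eqref{eq:goal} follows.

Telescoping \eqref{eq:q} gives $\sum_{k\ge0}\gamma^k\,\E[\eps_{t+k}^2\mid\cF_t]\le1$. By Cauchy--Schwarz, $\beta\le\gamma$, and $\omega\le4/3$,
\[
(1-\beta)\,\E[\zeta_t^2\eps_t^2]\le\sum_{k\ge0}\beta^k\,\E[h_t^2\eps_{t+k}^2]\le\E[h_t^2]\le\frac43\,\E[h_tu_t].
\]
Substituting this into \eqref{eq:coercive}, we obtain
\[
2\,\bx^\top\bM\bx\ge\frac{3(1-\gamma)+(1-\lambda)}{4}\,\E[\zeta_t^2\eps_t^2]\ge\frac{1-\beta}{4}\,\E[\zeta_t^2\eps_t^2],
\]
which is the second part of \eqref{eq:goal}. \qed

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{Abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Ayoub et~al.(2024)]{Ayoub}
A.~Ayoub, K.~Wang, V.~Liu, S.~Robertson, J.~McInerney, D.~Liang, N.~Kallus, and C.~Szepesv\'ari. Switching the loss reduces the cost in batch reinforcement learning. In \emph{ICML}, 2024.

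\bibitem[Azar et~al.(2013)]{Azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem[Boyan(2002)]{Boyan}
J.~A. Boyan. Technical update: Least-squares temporal difference learning. \emph{Machine Learning}, 49:233--246, 2002.

\bibitem[Bradtke and Barto(1996)]{Bradtke}
S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22:33--57, 1996.

\bibitem[Cheikhi and Russo(2023)]{Cheikhi}
D.~Cheikhi and D.~Russo. On the statistical benefits of temporal difference learning. In \emph{ICML}, 2023.

\bibitem[de~la Pe\~na et~al.(2004)]{delaPena}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.

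\bibitem[Duan and Wainwright(2022)]{Duan}
Y.~Duan and M.~J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

\bibitem[Duan et~al.(2021)]{DuanWang}
Y.~Duan, M.~Wang, and M.~J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002, 2021.

\bibitem[Kearns and Singh(2000)]{Kearns}
M.~Kearns and S.~Singh. ``Bias-variance'' error bounds for temporal difference updates. In \emph{COLT}, 2000.

\bibitem[Kobeissi and Berthier(2026)]{Kobeissi}
Z.~Kobeissi and \'E.~Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.

\bibitem[Konda(2002)]{Konda}
V.~R. Konda. \emph{Actor-Critic Algorithms}. PhD thesis, MIT, 2002.

\bibitem[Lazaric et~al.(2012)]{Lazaric}
A.~Lazaric, M.~Ghavamzadeh, and R.~Munos. Finite-sample analysis of least-squares policy iteration. \emph{Journal of Machine Learning Research}, 13, 2012.

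\bibitem[Li et~al.(2023)]{Li}
G.~Li, W.~Wu, Y.~Chi, C.~Ma, A.~Rinaldo, and Y.~Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001, 2023.

\bibitem[Liu and Olshevsky(2020)]{Liu}
R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. arXiv:2010.14657, 2020.

\bibitem[Min et~al.(2021)]{Min}
Y.~Min, T.~Wang, D.~Zhou, and Q.~Gu. Variance-aware off-policy evaluation with linear function approximation. arXiv:2106.11960, 2021.

\bibitem[Mou et~al.(2020)]{Mou}
W.~Mou, A.~Pananjady, and M.~J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

\bibitem[Ollivier(2018)]{Ollivier}
Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem[Osogami(2020)]{Osogami}
T.~Osogami. Uncorrected least-squares temporal difference with lambda-return. In \emph{AAAI}, 2020. Supplementary material: arXiv:1911.06057.

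\bibitem[Pan and Sch\"olkopf(2026)]{Pan}
H.-R. Pan and B.~Sch\"olkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

\bibitem[Polyak and Juditsky(1992)]{Polyak}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem[Sutton(1988)]{Sutton88}
R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.

\bibitem[Sutton(1999)]{Sutton99}
R.~S. Sutton. Open theoretical questions in reinforcement learning. In \emph{EuroCOLT}, 1999.

\bibitem[Tagorti and Scherrer(2014)]{Tagorti}
M.~Tagorti and B.~Scherrer. Rate of convergence and error bounds for LSTD($\lambda$). arXiv:1405.3229, 2014.

\bibitem[Tsitsiklis and Van~Roy(1997)]{Tsitsiklis}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.

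\end{thebibliography}

\end{document}
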